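# Inverse Mixed-Integer Programming: The Cost of Learning Constraints from Inconsistent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one mixed-integer program explains every observed decision, its $J$ constraint thresholds can be read off the data, and a solver is needed only for its $D$ objective weights (Kitaoka, 2025). We determine how much of this separation survives when the data are inconsistent. We treat integer thresholds, integer-valued features and constraint functions, weights in the simplex, and randomized learners. For each fixed $C>1$, approximating the minimum suboptimality loss within a factor $C$ takes $(C/(C-1))^J$ calls to a black-box forward solver in the worst case, up to polynomial factors. The lower bound holds with a known objective and a single corrupted observation. Under the randomized Strong Exponential Time Hypothesis, the same base is optimal for the running time, even when the program is given explicitly and forward calls have unit cost. We also study the task of reproducing all but $k+m$ observations when at most $k$ are corrupted. Its worst-case black-box complexity is $\binom{k+m+d}{d}/\binom{m+d}{d}$, with $d=J+D-1$, again up to polynomial factors.

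## 1. Introduction

A data-driven inverse optimization problem (DDIOP) asks for an optimization model under which recorded decisions are optimal. Kitaoka (2025) solved this problem for mixed-integer linear programs with unknown objective weights $\theta$ and unknown constraint thresholds $\phi$. The method first takes the tightest thresholds $\phi^{\sup}$ that keep all observations feasible. It then minimizes the suboptimality loss over $\theta$, which is a convex problem. The thresholds thus cost no solver calls.

The guarantee assumes that some parameter explains every observation. One faulty record can loosen $\phi^{\sup}$ so much that none of the other observations is optimal for any weight. The problem itself remains meaningful: the loss in Kitaoka (2025, Equation (3.3)) penalizes constraint violations, and its minimum is simply positive. One may hope that a quantile rule, or a few alternations between the two stages, would come close to that minimum.

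We show that no such modification achieves a constant factor in the worst case, and we find the exact exponential cost of each factor. Kitaoka (2025, §8) asks for lower bounds on the number of forward calls needed to learn both constraints and objective. Our results answer that question for inconsistent data, up to polynomial factors.

**Contributions.** All results concern the integer setting of Assumption 3.1.

(i) For fixed $C>1$, we prove that $(C/(C-1))^J$ black-box calls are necessary and sufficient, up to polynomial factors, to approximate the minimum loss within a factor $C$ (Theorems 5.1 and 5.2). On instances of size polynomial in $J$, the best factor attainable with polynomially many calls is $\Theta(J/\log J)$.

(ii) Under the randomized Strong Exponential Time Hypothesis (SETH), access to the explicit program does not give a running time with a smaller base (Theorem 5.4).

(iii) We determine the black-box trade-off between calls and unexplained observations, up to polynomial factors. It is attained by running the two-stage method on random subsamples (Theorems 6.1 and 6.2).

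**Table 1.** Worst-case cost, omitting polynomial factors.

| Data | Goal | Cost | Reference |
|---|---|---|---|
| Consistent | Loss $0$ | One convex problem | Kitaoka (2025) |
| Arbitrary | Loss within a fixed factor $C$ | $(C/(C-1))^J$ calls | Theorems 5.1, 5.2 |
| Arbitrary, explicit program | Loss within a fixed factor $C$ | Time with base $C/(C-1)$, optimal under SETH | Theorems 5.1, 5.4 |
| At most $k$ corrupted | All but $k+m$ reproduced | $\binom{k+m+d}{d}/\binom{m+d}{d}$ calls | Theorems 6.1, 6.2 |

## 2. Related Work

**Inverse optimization.** The suboptimality loss is due to Mohajerin Esfahani et al. (2018), and its penalized form to Ren et al. (2025). For noiseless data, Kitaoka (2026) gives explicit iteration bounds and Fatemi et al. (2026) give tight generalization bounds. Aswani et al. (2018) prove NP-hardness for noisy data. Shahmoradi and Lee (2022) handle outliers in inverse linear programming. Oki and Sakaue (2026) and Cai et al. (2026) bound online regret under corruption. The last three works take the feasible regions as known.

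**Approximate exhaustive search.** The closest result is that of Esmer et al. (2022, Theorem 5.1). For a monotone family of subsets of a $J$-element set, given by a membership oracle, they show that the optimal base for a $C$-approximate smallest member is $1+(C-1)^{C-1}/C^C$. That problem corresponds to binary thresholds. Our oracle bounds also plant a hidden solution, but integer thresholds need a different distribution and have a larger base. At $C=2$, the bound rises from $1.25^J$ to $2^J$.

**Coding theory.** Our distribution is a discrete analogue of the optimal input for the additive exponential noise channel (Verdú, 1996). Encoding a witness so that small supersets decode to short lists is an idea of Umans (1999). To keep the exact base, we combine it with superposition coding and successive decoding (Cover, 1972).

**Subsampling.** Fitting random subsamples is the RANSAC principle of Fischler and Bolles (1981). Matoušek (1995) studies optimization with few violated constraints. The counting argument in Lemma E.2 follows Gärtner and Welzl (2001) and Campi and Garatti (2008). We show that it applies to the nonconvex two-stage method and that the resulting bound is optimal up to polynomial factors.

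## 3. Background

Inequalities between vectors are componentwise. We write $u_+$ for the componentwise positive part and $|q|$ for the sum of the entries of a nonnegative vector. The probability simplex in $\mathbb R^D$ is $\Delta^{D-1}$.

### 3.1. Inverse Optimization

Each state $s$ has a set $\mathcal X(s)$ of decisions satisfying the parameter-free constraints. Given features $f$ and slacks $\sigma$, put

$$
\mathcal X(\phi,s)=\{x\in\mathcal X(s):\sigma(x,s)\ge\phi\},\qquad
\mathbf{FOP}(\theta,\phi,s)=\operatorname*{arg\,max}_{x\in\mathcal X(\phi,s)}\theta^\top f(x,s).
$$

With $h=-\sigma$, this is the template $h(x,s)+\phi\le0$ of Kitaoka (2025).

**Assumption 3.1.** We have $J,D,M\ge1$, $\theta\in\Delta^{D-1}$ and $\phi\in\mathbb Z^J$. Features lie in $\{-M,\dots,M\}^D$ and slacks lie in $\mathbb Z^J$. The data are pairs $(s_n,x_n)$, $n=1,\dots,N$, with $x_n\in\mathcal X(s_n)$. The penalty coefficient $\lambda$ is a positive rational.

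This assumption is in force throughout. A parameter *reproduces* observation $n$ if $x_n\in\mathbf{FOP}(\theta,\phi,s_n)$. The data are *consistent* if some parameter reproduces all observations. They are *$k$-corrupted* if some parameter reproduces all but at most $k$.

The empirical suboptimality loss is

$$
L(\theta,\phi)=\frac1N\bigl(A(\theta,\phi)+\lambda|\pi(\phi)|\bigr),
$$

where $\pi(\phi)=(\pi_j(\phi_j))_{j=1}^J$ and

$$
A(\theta,\phi)=\sum_{n=1}^N\Bigl(\max_{x\in\mathcal X(\phi,s_n)}\theta^\top\bigl(f(x,s_n)-f(x_n,s_n)\bigr)\Bigr)_+,\qquad
\pi_j(t)=\sum_{n=1}^N\bigl(t-\sigma_j(x_n,s_n)\bigr)_+ .
$$

An empty feasible region contributes $0$ to $A$. The function $A$ is convex in $\theta$, nonincreasing in $\phi$, and takes values in $[0,2MN]$.

The tightest feasible thresholds are $\phi^{\sup}_j=\min_n\sigma_j(x_n,s_n)$. Raising a coordinate up to $\phi_j^{\sup}$ never increases $L$, and $\pi_j(t)\to\infty$ as $t\to\infty$. Hence $L$ attains its minimum, which we denote by $\mathrm{OPT}$.

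### 3.2. Problem Setting

A *forward call* takes $(\theta,\phi,s)$ and returns an element of $\mathbf{FOP}(\theta,\phi,s)$ or reports infeasibility. A *black-box learner* knows the data, $f$, $\sigma$, $M$ and $\lambda$, and accesses $\mathcal X(s)$ only through forward calls. It may be adaptive and randomized, and it must work with every correct solver. The two-stage method is such a learner.

For integers $t,k,m\ge0$, define

$$
\Lambda_t(k,m)=\frac{\binom{k+m+t}{t}}{\binom{m+t}{t}}=\prod_{i=1}^t\Bigl(1+\frac{k}{m+i}\Bigr).
$$

For $m\ge1$, each factor is at least $(1+k/m)/(1+t/m)$. Therefore

$$
\Lambda_t(k,m)\ge e^{-1}(1+k/m)^t\qquad\text{if }m\ge\max(1,t^2).\tag{3.1}
$$

Our algorithms use the equivalence of separation and optimization.

**Proposition 3.2** (Grötschel et al., 1988, Theorem 6.4.9). *Suppose a polyhedron in $\mathbb R^t$ is defined by rational inequalities of encoding length at most $b$ each and is given by an exact separation oracle. One can minimize a rational linear function over it, or detect emptiness or unboundedness, in oracle time polynomial in $t$, $b$ and the length of the objective.*

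## 4. Proposed Method

For $C>1$, put

$$
\Gamma=\Bigl(\frac C{C-1}\Bigr)^{J-1},\qquad \gamma=1+\frac{C-1}J,\qquad U=\max\Bigl(1,\frac{2CMN}\lambda\Bigr).
$$

The first algorithm gives each constraint a violation budget and tightens it as far as that budget allows. For $q\in\mathbb Z_{\ge0}^J$, let

$$
\phi[q]_j=\max\{t\in\mathbb Z:\pi_j(t)\le q_j\}.
$$

In particular, $\phi[0]=\phi^{\sup}$.

**Algorithm 1** (Random budgets, then the objective).

1. Start a list with $q=0$.
2. For each $\tau\in\{1,\gamma,\gamma^2,\dots\}$ with $\tau\le U$, add $\lceil6\Gamma\rceil$ independent uniform samples from $\{q\in\mathbb Z_{\ge0}^J:|q|=\lfloor\tau\rfloor\}$.
3. For each listed $q$, minimize $A(\cdot,\phi[q])$ over $\Delta^{D-1}$.
4. Return the pair with the smallest loss.

The second algorithm is for $k$-corrupted data and allows $m$ further observations to go unexplained. Let $d=J+D-1$.

**Algorithm 2** (The two-stage method on subsamples). Repeat the following steps $\lceil8\sqrt d\,\Lambda_d(k,m)\rceil$ times, and return the pair that reproduces the most observations.

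1. Put each observation in a set $R$ independently with probability $\rho=d/(k+m+d)$.
2. Set $\phi(R)_j=\min_{n\in R}\sigma_j(x_n,s_n)$.
3. Let $\theta(R)$ be the lexicographically smallest weight that reproduces all of $R$ under $\phi(R)$.

If $R$ is empty or no such weight exists, that round uses an arbitrary parameter.

## 5. Theory of Loss Minimization

**Theorem 5.1.** *Let $C>1$ be rational. With probability at least $2/3$, Algorithm 1 returns a pair with $L\le C\cdot\mathrm{OPT}$. It examines at most*

$$
1+\lceil6\Gamma\rceil\Bigl(1+\Bigl(1+\frac J{C-1}\Bigr)\ln U\Bigr)
$$

*threshold vectors and makes $\operatorname{poly}(N,D,\log 2M)$ forward calls for each. For fixed $C$ and $\lambda$, its running time with unit-cost calls is $\Gamma$ times a polynomial in the input length.*

Algorithm 1 chooses all of its thresholds before it calls the solver. The next theorem shows that feedback from the solver saves at most a polynomial factor.

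**Theorem 5.2.** *Let $C>1$, $k=\lceil J^2/(C-1)\rceil$ and $N>1+\lambda Ck$. There is a family of $1$-corrupted instances with $D=M=1$ for which the following holds. If a black-box learner makes at most $Q$ calls and achieves $L\le C\cdot\mathrm{OPT}$ with probability at least $2/3$ on each instance, then*

$$
Q+1\ge\frac1{17J^{3/2}}\Bigl(\frac C{C-1}\Bigr)^{J-1}.
$$

*The forward problems are 0–1 linear programs with $O(JCk)$ variables and $O(J)$ constraints.*

**Corollary 5.3.** *Fix $\lambda$. If $N$, $D$ and $\log M$ are polynomial in $J$, a factor $O(J/\log J)$ is attainable with polynomially many calls. No black-box learner attains a factor $o(J/\log J)$ with polynomially many calls, even for $D=M=1$ and $N=O(J^2)$.*

*Proof.* We have $(J-1)/C\le\ln\Gamma\le J/(C-1)$. For the first claim, take $C=1+\lceil J/\ln J\rceil$ in Theorem 5.1. For the second, we may assume $2\le C\le J$, so that $Ck=O(J^2)$, and apply Theorem 5.2. ∎

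The instances of Theorem 5.2 hide one linear inequality behind the solver. The next result removes the need to hide anything. Randomized SETH (cf. Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $w$ such that no bounded-error algorithm decides $w$-CNF satisfiability on $n$ variables in time $O(2^{(1-\varepsilon)n})$.

**Theorem 5.4.** *Assume randomized SETH. Fix $\lambda$, a rational $C>1$, and $1<\beta<C/(C-1)$. No randomized algorithm achieves $L\le C\cdot\mathrm{OPT}$ with probability at least $2/3$ in time $\beta^J$ times a polynomial in the input length. This holds even if $D=M=1$, the forward problems are given as explicit 0–1 linear programs, and forward calls have unit cost.*

Theorems 5.1, 5.2 and 5.4 are proved in Appendices A, C and D, respectively.

## 6. Theory of Imitativeness

Kitaoka (2025, Theorem 5.2) reproduces all observations of a consistent data set. The following two theorems give the cost of extending that guarantee to corrupted data. Recall that $d=J+D-1$.

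**Theorem 6.1.** *Let $k\ge1$ and $m\ge0$. On $k$-corrupted data, Algorithm 2 reproduces all but at most $k+m$ observations with probability at least $2/3$. It makes $\Lambda_d(k,m)\operatorname{poly}(N,d,\log2M)$ forward calls.*

**Theorem 6.2.** *Let $J,D,k\ge1$, $m\ge0$ and $N\ge(d+1)(k+m+1)$. There is a family of $k$-corrupted 0–1 linear instances with $M\le D(2D+1)^{k+m}$ for which the following holds. If a black-box learner makes at most $Q$ calls and reproduces all but at most $k+m$ observations with probability at least $2/3$ on each instance, then*

$$
Q+1\ge\frac{\Lambda_{d-1}(k,m)}{6d^{3/2}}\ge\frac{\Lambda_d(k,m)}{6d^{3/2}(k+1)}.
$$

The proofs are in Appendices E and C, respectively. The weights contribute to the exponent here, whereas they cost only a polynomial factor in Theorem 5.1.

**Remark 6.3.** The product formula gives

$$
\frac{tk}{k+m+t}\le\ln\Lambda_t(k,m)\le\frac{tk}{m+1}.
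$$

Suppose $k\ge d$ and the instances have size polynomial in $d$. Then polynomially many calls suffice for $m$ of order $dk/\log d$, and they do not suffice for $m=o(dk/\log d)$. In the worst case, each corrupted observation thus costs such a learner about $d/\log d$ correct ones.

## 7. Conclusion

On consistent data, one threshold vector is enough. After one corruption, a factor-two approximation of the same loss can require $2^J$ forward calls, up to polynomial factors. Learning the constraints before the objective nevertheless remains optimal up to such factors, provided the procedure is repeated with random budgets or random subsamples.

These are worst-case bounds, and structured problems such as scheduling may admit faster methods. We have not determined the polynomial factors. In particular, our lower bounds do not address consistent data.

## Appendix A. Random Budgets

*Proof of Theorem 5.1.* Let $(\theta^*,\phi^*)$ minimize $L$, and put $p=\pi(\phi^*)$ and $k=|p|$. Comparison with $(\theta^*,\phi^{\sup})$ gives $\lambda k\le2MN$.

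Suppose the list contains some $q\ge p$ with $|q|\le Ck$. Then $\phi[q]\ge\phi^*$ and $\pi(\phi[q])\le q$, so

$$
NL(\theta^*,\phi[q])\le A(\theta^*,\phi^*)+\lambda Ck\le CN\cdot\mathrm{OPT}.
$$

It remains to find such a $q$. If $k=0$, take $q=0$. Otherwise $1\le Ck\le U$, so some grid point $\tau$ lies in $(Ck/\gamma,Ck]$. Since $\gamma\le C$, we have $\tau>k$. Put $m=\lfloor\tau\rfloor-k\ge0$.

A uniform $q$ with $|q|=k+m$ satisfies $q\ge p$ with probability $1/\Lambda_{J-1}(k,m)$. This equals $1$ when $J=1$. For $J\ge2$, the inequality $m+1>\tau-k$ gives

$$
\frac1{\Lambda_{J-1}(k,m)}\ge\Bigl(1-\frac k\tau\Bigr)^{J-1}\ge\Bigl(1-\frac\gamma C\Bigr)^{J-1}=\frac{(1-1/J)^{J-1}}\Gamma\ge\frac1{e\Gamma}.
$$

All samples at this grid point therefore fail with probability at most $e^{-6/e}<1/3$. The bound on the length of the list follows from $1/\ln\gamma\le1+J/(C-1)$.

For fixed $\phi$, the function $A(\cdot,\phi)$ is a maximum of linear functions with integer coefficients of magnitude at most $2MN$. With $N$ forward calls, we find one that attains the maximum at a given $\theta$. This is a separation oracle for the epigraph, so Proposition 3.2 implements step 3.

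Finally, a uniform $q$ is obtained from a uniform $(J-1)$-subset of $\{1,\dots,\lfloor\tau\rfloor+J-1\}$. The value $\phi[q]_j$ is found by binary search in $[\phi^{\sup}_j,\phi^{\sup}_j+q_j]$. This gives the time bound. ∎

## Appendix B. A Vector That Is Hard to Dominate

We use the following estimate for integers $r\ge0$ and $m\ge1$, with $0^0=1$:

$$
\binom{m+r}{r}b^r(1-b)^m\ge\frac1{\sqrt{1+12r}}\qquad\text{at }b=\frac r{m+r}.\tag{B.1}
$$

The left side is the largest atom $\mu$ of a binomial variable with variance at most $r$. Adding an independent uniform variable on $[-1/2,1/2]$ produces a density bounded by $\mu$, with variance at most $r+1/12$. A density bounded by $\mu$ has variance at least $1/(12\mu^2)$, which proves (B.1).

**Lemma B.1.** *Let $d,k\ge1$ and $m\ge0$. There is a random vector $p\in\mathbb Z_{\ge0}^d$ with $|p|=k$ such that*

$$
\mathbb P(p\le q)\le\frac{4d^{3/2}}{\Lambda_{d-1}(k,m)}\qquad\text{for every }q\in\mathbb Z_{\ge0}^d\text{ with }|q|\le k+m.
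$$

*It can be sampled in expected time polynomial in $d$, $k$ and $m$.*

*Proof.* It suffices to obtain $|p|\le k$, since adding $k-|p|$ to the first coordinate cannot increase $\mathbb P(p\le q)$.

Fix $b\in[0,1)$ and put $a=1/(1-b)$. Define $w(0)=1$ and $w(i)=ba^i=a^i-a^{i-1}$ for $i\ge1$. Give a vector $p$ the weight $\prod_jw(p_j)$. By telescoping, the box $\{p:0\le p\le q\}$ has weight $a^{|q|}$, whatever its shape.

The generating function of $w$ is

$$
\sum_{i\ge0}w(i)z^i=1+\frac{baz}{1-az}=\frac{1-z}{1-az}.
$$

Hence the set $\{p:|p|\le k\}$ has weight

$$
Z=[z^k]\,\frac1{1-az}\Bigl(1+\frac{baz}{1-az}\Bigr)^{d-1}=a^k\sum_{r=0}^{d-1}\binom{d-1}r\binom kr b^r.
$$

Draw $p$ from this set in proportion to its weight. Then $\mathbb P(p\le q)\le a^{k+m}/Z=1/W(b)$, where

$$
W(b)=\sum_{r=0}^{d-1}t_r\binom{m+r}rb^r(1-b)^m,\qquad
t_r=\frac{\binom{d-1}r\binom kr}{\binom{m+r}r}=\frac{\binom kr\binom{m+d-1}{d-1-r}}{\binom{m+d-1}{d-1}}.
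$$

Vandermonde's identity gives $\sum_rt_r=\Lambda_{d-1}(k,m)$. Choose $r$ with $t_r\ge\Lambda_{d-1}(k,m)/d$.

If $m\ge1$, take $b=r/(m+r)$. Then (B.1) gives $W(b)\ge t_r/(4\sqrt d)$. If $m=0$, take $b=1-1/d$, so that $W(b)\ge t_r/e$. The stated bound follows in both cases.

The weight of $p$ is rational and depends only on $|p|$ and the size of its support. To sample $p$, draw these two numbers first. Then draw a uniform support and a uniform composition of $|p|$ into positive parts. ∎

## Appendix C. Hard Instances

### C.1. Construction

Fix $1\le k\le K$. Let $d=J+D-1$, $B=2D+1$ and

$$
\mathcal Q=\{q\in\mathbb Z_{\ge0}^d:|q|\le K\}.
$$

Index the weights as $(\theta_0,\theta_{J+1},\dots,\theta_d)$. For $G\subset\mathcal Q$, define a state $s_0$ with $\mathcal X(s_0)=\{o\}\cup G$. The decision $o$ has zero features and all slacks equal to $K$. A decision $q\in G$ has slacks $(q_1,\dots,q_J)$, and its integer features are defined by

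$$
\theta^\top f(q,s_0)=B^K\Bigl(D\theta_0-\sum_{j>J}B^{-q_j}\theta_j\Bigr).
$$

When $D=1$, we drop the factor $B^K$, so that $f(q,s_0)=1$.

We use two data sets. Neither depends on $G$. Each comes with a map $v$ from parameters to $\mathbb Z_{\ge0}^d$.

**Loss data** ($D=1$). Take $N-1$ copies of $(s_0,o)$. Add one observation in a state whose only decision has zero feature and zero slacks. Put $v(\theta,\phi)=\phi_+$.

**Imitation data.** For each $j\le d$ and $i\in\{0,\dots,K\}$, take one observation, called probe $(j,i)$, in its own state.

- For $j\le J$, the state has a single decision with zero features. Its $j$-th slack is $i$, and its other slacks are $K$.
- For $j>J$, the state has two decisions, both with all slacks equal to $K$. The observed one has value $0$, and the other has value $\theta_j-B^i\theta_0$.

All remaining observations are copies of $(s_0,o)$. For $j\le J$, let $v_j(\theta,\phi)$ count the $i\in\{0,\dots,K\}$ with $\phi_j>i$. For $j>J$, let it count those with $\theta_j>B^i\theta_0$.

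**Lemma C.1.** *Suppose $p\in\mathbb Z_{\ge0}^d$ has $|p|=k$ and no $q\in G$ satisfies $q\ge p$.*

*(a) Suppose $Ck<K+1$ and $N>1+\lambda Ck$. The loss data are $1$-corrupted, and every parameter with $L\le C\cdot\mathrm{OPT}$ has $v\in\mathcal Q\setminus G$.*

*(b) Suppose $N\ge(d+1)(K+1)$. The imitation data are $k$-corrupted, and every parameter reproducing all but at most $K$ observations has $v\in\mathcal Q\setminus G$.*

*Proof.* (a) At $\phi=p$, the only feasible decision in $s_0$ is $o$. Thus all copies of $(s_0,o)$ are reproduced, and $N\cdot\mathrm{OPT}\le\lambda k$.

A parameter with $L\le C\cdot\mathrm{OPT}$ therefore has $NL\le\lambda Ck<N-1$. The last observation contributes $\lambda|\phi_+|$ to $NL$, so $|\phi_+|\le K$. If $\phi_+$ belonged to $G$, it would be a feasible decision of value $1$ in $s_0$. This would give $NL\ge N-1$, a contradiction.

(b) Take $\phi=(p_1,\dots,p_J)$ and $\theta_j=B^{p_j}\theta_0/2$ for $j>J$, normalized to the simplex. Probe $(j,i)$ is reproduced whenever $i\ge p_j$, so at most $k$ probes fail.

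Every $q\in G$ has $q_j<p_j$ for some $j$. If $j\le J$, then $q$ is infeasible. If $j>J$, then $B^{-q_j}\theta_j\ge B\theta_0/2>D\theta_0$, so $q$ has negative value. Hence $o$ is optimal in $s_0$, and the data are $k$-corrupted.

Now consider any parameter with at most $K$ failures. Every probe counted by $v$ fails, so $|v|\le K$. For each $j$, the counted indices form an initial segment. Therefore

$$
\phi_j\le v_j\quad(j\le J),\qquad\theta_j\le B^{v_j}\theta_0\quad(j>J).
$$

In particular, $\theta_0>0$. If $v\in G$, then $v$ is feasible in $s_0$ and has positive value. All copies of $(s_0,o)$ would then fail, and there are at least $K+1$ of them. ∎

### C.2. Proofs of Theorems 5.2 and 6.2

Let $K=k+m$, draw $p$ from Lemma B.1, and put

$$
G_p=\{q\in\mathcal Q:q\not\ge p\}.
$$

The set $\{o\}\cup G_p$ is described by binary variables $y$ and $u_{ji}$, for $j\le d$ and $0\le i\le K$, subject to

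$$
\sum_iu_{ji}=y\quad(j\le d),\qquad\sum_{j,i}i\,u_{ji}\le K,\qquad\sum_j\sum_{i<p_j}u_{ji}\ge y.
$$

Here $y=0$ represents $o$, and $u_{ji}=1$ means $q_j=i$. The features and slacks are affine in these variables. Only the last inequality depends on $p$.

Fix an order on $\{o\}\cup\mathcal Q$, and let the solver return the first optimal decision. In the other states, fix any tie-breaking rule. Fix the learner's random bits, and run it for at most $Q$ calls on the reference instance $G=\mathcal Q$.

Let $S\subset\mathcal Q$ consist of the vectors returned in state $s_0$ during this run. Add the vector $v$ of the learner's output, if there is an output and $v\in\mathcal Q$. Then $|S|\le Q+1$, and $S$ is independent of $p$.

Suppose no $q\in S$ satisfies $q\ge p$. Passing from $\mathcal Q$ to $G_p$ only deletes decisions, and it deletes none that were returned. Each answer thus remains the first optimal decision, and each infeasible query remains infeasible. The learner has the same run on $G_p$.

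By Lemma C.1, success on $G_p$ requires $v\in\mathcal Q$ and $v\ge p$, which we have excluded. Averaging over $p$ and the random bits gives

$$
\frac23\le(Q+1)\,\frac{4d^{3/2}}{\Lambda_{d-1}(k,m)}.\tag{C.1}
$$

With the imitation data, this is the first inequality of Theorem 6.2. The second follows from $\Lambda_d/\Lambda_{d-1}=1+k/(m+d)\le k+1$.

For Theorem 5.2, use the loss data with $d=J$ and $m=\lfloor(C-1)k\rfloor$. Then $Ck<K+1$, $m\ge J^2$ and $1+k/m\ge C/(C-1)$. By (3.1) and (C.1),

$$
Q+1\ge\frac{\Gamma}{6eJ^{3/2}}\ge\frac\Gamma{17J^{3/2}}.\qquad∎
$$

## Appendix D. Explicitly Given Programs

*Proof of Theorem 5.4.* Suppose such an algorithm runs in time $O(\beta^J\ell^\nu)$ on inputs of length $\ell$. Choose an integer $T$ and a rational $\omega>1$ with

$$
\beta\omega^{2\nu+2}<\omega^T<\frac C{C-1}.
$$

This is possible by taking $T$ large and $\omega$ slightly below $(C/(C-1))^{1/T}$. Define $\varepsilon>0$ by $\beta\omega^{2\nu+2}=\omega^{(1-\varepsilon)T}$. All these numbers are constants.

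Let $\psi$ be a CNF formula with $n\le|\psi|$ variables. After padding, write $n=Ta$. We decide its satisfiability in time $2^{(1-\varepsilon)n}\operatorname{poly}(|\psi|)$.

**Parameters.** Let $J$ be the least positive integer with $\omega^{J-1}\ge11J^{3/2}2^a$. Then $J=\Theta(a)$ and

$$
2^a\le\omega^J\le2^a\operatorname{poly}(a).\tag{D.1}
$$

Let $m_0$ be the least multiple of the denominator of $\omega^T$ that is at least $J^2$. The numbers $m_t=m_0\omega^t$, for $0\le t\le T$, are integers of size $O(J^2)$. Put $K=m_T$ and $k=m_T-m_0$. Since $\omega^T<C/(C-1)$, we have $Ck<K$.

**Encoding.** For each $t\in\{1,\dots,T\}$ and $z\in\{0,1\}^a$, draw a vector $c_t(z)$ independently from Lemma B.1, with $(d,k,m)$ replaced by $(J,\,m_t-m_{t-1},\,m_{t-1})$. By (3.1), every $q\in\mathbb Z_{\ge0}^J$ with $|q|\le m_t$ satisfies

$$
\mathbb P(c_t(z)\le q)\le\frac{4eJ^{3/2}}{\omega^{J-1}}\le2^{-a}.
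$$

Call the draw *good* if, for every $t$ and every such $q$, fewer than $H=J^2$ words $z$ satisfy $c_t(z)\le q$. The probability of a bad draw is at most

$$
T(K+1)^J\binom{2^a}{H}2^{-aH}\le\frac{T(K+1)^J}{H!}=o(1).
$$

Assume the draw is good. Split an assignment into blocks $z=(z_1,\dots,z_T)$ and encode it as

$$
c(z)=\sum_{t=1}^Tc_t(z_t),\qquad |c(z)|=k.
$$

**Decoding.** Given $q\in\mathcal Q$, we list all assignments with $c(z)\le q$. First scan the last codebook for words $z_T$ with $c_T(z_T)\le q$. There are fewer than $H$ of them. For each one, the remainder $q-c_T(z_T)$ is nonnegative and has sum at most $m_{T-1}$. We may therefore repeat the step with codebook $T-1$, and so on.

The search tree has depth $T$ and branching at most $H$, so it has $\operatorname{poly}(J)$ nodes. Each node scans $2^a$ fixed vectors. Consequently, membership in

$$
G=\{q\in\mathcal Q:\text{no satisfying assignment }z\text{ of }\psi\text{ has }c(z)\le q\}
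$$

is decided by a circuit with $2^a\operatorname{poly}(|\psi|)$ gates, built directly from the codebooks.

**The instance.** Use this $G$ and the loss data of Appendix C, with $N=\lfloor\lambda Ck\rfloor+2$. Represent a decision by a bit $y$ and the binary digits of $q$. Require that either $y=1$ and $q\in G$, or $y=0$ and $q=(K,\dots,K)$. The feature is $y$, and the slack vector is $q$.

Introducing a binary variable and a constant number of inequalities for each gate turns this requirement into a 0–1 linear program. The instance can be written down in time $4^a\operatorname{poly}(|\psi|)$.

A forward call can be simulated within the same time. Since $G$ is downward closed in $\mathbb Z^J_{\ge0}$, some $q\in G$ satisfies $q\ge\phi$ exactly when $\phi_+\in G$. In that case, return $\phi_+$. Otherwise return $o$ if it is feasible, and report infeasibility if it is not.

**Recovering an assignment.** Run the assumed algorithm up to its time bound. If its output has $\phi_+\in\mathcal Q$, decode $\phi_+$ and test the listed assignments. Accept only if one of them satisfies $\psi$. An unsatisfiable formula is never accepted, even after a bad draw.

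If $z^*$ satisfies $\psi$, no element of $G$ dominates $p=c(z^*)$. By Lemma C.1(a), a successful output has $\phi_+\in\mathcal Q\setminus G$, so its list contains a satisfying assignment. We therefore accept with probability at least $2/3-o(1)$, and repetition amplifies this probability.

By (D.1), the total time is at most

$$
\beta^J2^{(2\nu+2)a}\operatorname{poly}(|\psi|)\le\omega^{(1-\varepsilon)TJ}\operatorname{poly}(|\psi|)\le2^{(1-\varepsilon)n}\operatorname{poly}(|\psi|).
$$

The constant $\varepsilon$ does not depend on the clause width, so this contradicts randomized SETH. ∎

## Appendix E. Subsampling the Two-Stage Method

Let $(\theta^{\mathrm{true}},\phi^{\mathrm{true}})$ reproduce a set $I$ of at least $N-k$ observations. For nonempty $R\subset I$, we have $\phi(R)\ge\phi^{\mathrm{true}}$. Tightening only removes competitors, so $\theta^{\mathrm{true}}$ reproduces every observation of $I$ that remains feasible (cf. Kitaoka, 2025, Proposition 5.1). In particular, $\theta(R)$ exists.

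For $R\subset I$, let $V(R)$ be the set of observations in $I$ that the round with sample $R$ does not reproduce. For disjoint $P,E\subset I$, call the family $\{R\subset I:P\subset R,\ R\cap E=\emptyset\}$ the *cell* $(P,E)$.

**Lemma E.1.** *The subsets of $I$ can be partitioned into cells $(P,E)$ with $|P|\le d$ such that $V(R)\subset E$ for every $R$ in the cell.*

*Proof.* The empty sample forms the cell $(\emptyset,I)$.

*First stage.* For each $j$, order $I$ by increasing $j$-th slack, breaking ties by index. Let $n_j$ be the first element of $R$ in this order. The nonempty samples with a given tuple $(n_1,\dots,n_J)$ form a cell $(P_1,E_1)$. Here $P_1=\{n_1,\dots,n_J\}$, and $E_1$ consists of the observations that precede $n_j$ in the $j$-th order for some $j$.

On this cell, $\phi(R)$ is a constant $\phi$, and every infeasible observation of $I$ lies in $E_1$. This proves the lemma when $D=1$.

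*Second stage.* Let $D\ge2$, fix such a cell, and work in the affine hull of the simplex. Consider the inequalities $-\theta_i\le0$ together with, for each $n\in I$, the finitely many inequalities

$$
\theta^\top\bigl(f(x,s_n)-f(x_n,s_n)\bigr)\le0,\qquad x\in\mathcal X(\phi,s_n).
$$

Label the latter by $n$, keeping copies with different labels separate. For the analysis only, replace all right-hand sides by small positive numbers. Choose them generically, so that no point of the affine hull makes $D$ inequalities tight.

Let $\theta'(R)$ be the lexicographic minimum subject to the relaxed simplex inequalities and the relaxed inequalities with labels in $R$. This polytope is nonempty and bounded, so $\theta'(R)$ is a vertex. Exactly $D-1$ inequalities of the whole system are tight there. They are independent, and they belong to the subsystem of $R$. By convexity, the vertex is also the lexicographic minimum of the cone that they define.

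For a vertex $\bar\theta$ arising in this way, let $P_2$ be the set of labels of its tight inequalities. Let $E_2$ be the set of labels of the relaxed inequalities it violates. The preceding paragraph shows that

$$
\theta'(R)=\bar\theta\iff P_2\subset R\text{ and }R\cap E_2=\emptyset.
$$

The first-stage cell is thus partitioned into cells $(P_1\cup P_2,E_1\cup E_2)$, with $|P_1\cup P_2|\le J+D-1$.

It remains to compare $\theta'(R)$ with $\theta(R)$. Let the relaxation tend to zero, and pass to any subsequence on which the tight set is constant. Then $\theta'(R)$ converges to the apex of the corresponding unrelaxed cone. This apex is feasible for the unrelaxed subsystem and is the lexicographic minimum of that cone. It therefore equals $\theta(R)$.

Hence $\theta'(R)\to\theta(R)$ for each of the finitely many samples $R$. For a sufficiently small relaxation, whenever $\theta(R)$ violates an inequality, $\theta'(R)$ violates its relaxed version. This gives $V(R)\subset E_1\cup E_2$. ∎

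**Lemma E.2.** *If $R$ contains each element of $I$ independently with probability $\rho\in(0,1)$, then*

$$
\mathbb P(|V(R)|\le m)\ge\binom{m+d}d\rho^d(1-\rho)^m.
$$

*Proof.* Let $(P,E)$ be the cell containing $R$. Toss a further coin with heads probability $\rho$ until $d-|P|$ heads have appeared. Let $Y$ be $|E|$ plus the number of tails, so that $Y\ge|V(R)|$.

Each pair of a cell and a toss sequence with $Y=i$ has probability $\rho^d(1-\rho)^i$. The number $c_i$ of such pairs does not depend on $\rho$. Therefore

$$
\sum_{i\ge0}c_i(1-\rho)^i=\rho^{-d}\qquad\text{for all }\rho\in(0,1).
$$

Comparing coefficients gives $c_i=\binom{i+d-1}i$. The claim follows from $\sum_{i\le m}c_i=\binom{m+d}d$ and $(1-\rho)^i\ge(1-\rho)^m$ for $i\le m$. ∎

*Proof of Theorem 6.1.* A round avoids all observations outside $I$ with probability at least $(1-\rho)^k$, independently of $R\cap I$. If it does so and $|V(R)|\le m$, then at most $k+m$ observations fail.

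By Lemma E.2 and (B.1), a round with $\rho=d/(k+m+d)$ succeeds with probability at least

$$
\frac1{\Lambda_d(k,m)}\binom{k+m+d}d\rho^d(1-\rho)^{k+m}\ge\frac1{4\sqrt d\,\Lambda_d(k,m)}.
$$

All rounds therefore fail with probability at most $e^{-2}<1/3$.

The weights reproducing $R$ form a polytope whose defining inequalities have integer coefficients of magnitude at most $2M$. Separation takes at most $N$ forward calls. Its lexicographic minimum is found by $D$ applications of Proposition 3.2, fixing one coordinate at a time. Each fixed value is a coordinate of a vertex of the original polytope, so all encoding lengths stay polynomial. Counting the reproduced observations takes $N$ further calls per round. ∎
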